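\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\PoA}{PoA}
\DeclareMathOperator{\PoS}{PoS}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eu}{\mathrm{e}}

\begin{document}

\title{On Uniformly Fastest Route Equilibria in Linear Multigraphs:\\
A Short Proof and the Tight Price of Anarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study packet routing games in discrete time with first-in,
first-out (FIFO) queues, in which all players start at time zero at a common
source and travel to a common destination. Schmand, Sch\"urenberg, and Strehler
proved that, on linear multigraphs, the makespan of every uniformly fastest
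route equilibrium is at most twice the optimum. We give a short and
self-contained proof of this theorem. It consists of one exchange argument and
two counting arguments, and it needs neither a worst equilibrium nor a
comparison between different games. In the same setting, the same inequalities
improve the factor from $2$ to $\frac{\eu}{\eu-1}$. This matches the lower bound
of those authors, for which we include a short verification. Hence, for
uniformly fastest route equilibria on the class of linear multigraphs, the
prices of anarchy and of stability both equal $\frac{\eu}{\eu-1}$.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
Packet routing games describe traffic that consists of indivisible vehicles or
data packets, each of which looks for a fast route through a congested network.
A basic question is how much longer it takes to clear the network when routes
are chosen selfishly instead of centrally. The worst ratio of these two times is
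the price of anarchy ($\PoA$) for the makespan objective.

For the FIFO model of Werth et al.~\cite{Werth}, Schmand et al.~\cite{SSS}
showed that the $\PoA$ of uniformly fastest route equilibria on linear
multigraphs lies between $\frac{\eu}{\eu-1}\approx 1.582$ and $2$. Their proof
of the upper bound first identifies a worst equilibrium and then studies how it
reacts to later starting times and to the deletion of edges. We show that these
steps can be skipped. An arbitrary equilibrium can be bounded directly, and the
direct bound is strong enough to close the gap.

\subsection{Informal Model Description}
A linear multigraph is a chain of layers, each consisting of parallel edges with
positive integral transit times. At time zero, $n$ players stand at the first
node, and each of them picks one edge per layer to reach the last node. A FIFO
queue at the entrance of each edge lets one player pass per time step. In a
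uniformly fastest route (UFR) equilibrium, no player can reach any node earlier
by changing only her own route. We compare the time at which the last player
finishes with the smallest value that any choice of routes achieves.

\subsection{Related Literature}
Werth et al.~\cite{Werth} introduced the game, and UFR equilibria go back to
Scarsini et al.~\cite{Scarsini}. The closest work is that of Schmand et
al.~\cite{SSS}. To our knowledge, theirs is the only previous proof of a constant
bound for an arbitrary number of layers. For two layers, Senge~\cite[Section
10.2.1]{Senge} reports a machine-checked proof that the $\PoA$ of UFR equilibria
is exactly $7/5$.

The non-atomic counterparts of these equilibria are Nash flows over
time~\cite{KochSkutella}. Correa et al.~\cite{CCO} bounded their makespan-$\PoA$
by $\frac{\eu}{\eu-1}$ subject to a monotonicity conjecture, which they verified
for chains of parallel paths. Chen et al.~\cite{CDW} extended this verification
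to a larger class of series-parallel networks. These results do not directly
apply to packets, since a discrete equilibrium need not be a Nash flow over time.

Our arguments draw on several known ideas. Proposition~\ref{prop:cut} is the easy
direction of the duality between flows and cuts over time of Ford and
Fulkerson~\cite{FF}. Lemma~\ref{lem:busy} is a discrete form of the fact that, in
a Nash flow over time, an edge has a queue whenever the earliest arrival times at
its ends differ by more than its transit time~\cite{CCL}. Lemma~\ref{lem:rate}
is modeled on the concatenation of rate-latency servers in network calculus,
known as ``pay bursts only once''~\cite{LBT}. Finally, measuring an equilibrium
against the $k$-th shortest edge of every layer is an idea from~\cite[Lemma
6]{SSS}, where it is used for layers with inflow at most $k$. We prove everything
that our bounds need from scratch.

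\subsection{Our Contribution}
Let $C$ be the makespan of a UFR equilibrium on a linear multigraph, and let $T$
be the optimal makespan. Let $L_k$ be the length of the path that takes the
$k$-th shortest edge in every layer. We show that
\[
  k\,(C-L_k)<n \quad\text{whenever this path exists},
  \qquad\text{and}\qquad
  n\le \sum_{r:\,L_r\le T}(T+1-L_r).
\]
Taking the largest $k$ with $L_k\le T$ gives $k(C-T)<n\le kT$, and thus $C<2T$.
This proves the main theorem of~\cite{SSS}. The first inequality needs no
assumption on the inflow of the layers. For this reason, we can dispense with the
greedy queue policy, the monotonicity in the starting pattern, the edge deletion
lemma, the arrival order of the players, and the structure of optimal states
(Lemmas 1--6 and Propositions 1 and 2 of~\cite{SSS}).

Using the first inequality for all $k$ at once yields $C<\frac{\eu}{\eu-1}T$,
which appears to be new. The matching lower bound and its instances are due to
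Schmand et al.; we only shorten the analysis.

Section~\ref{sec:prelim} fixes the model and contains the exchange argument and
the bound on the optimum. Section~\ref{sec:poa} proves both upper bounds, and
Section~\ref{sec:pos} treats the lower bound. Appendix~\ref{app:cap} covers
integral edge capacities.

\section{Preliminaries}\label{sec:prelim}
A \emph{linear multigraph} has nodes $s=v_0,v_1,\dots,v_m=d$ with $m\ge1$, and
each of its edges leads from $v_{j-1}$ to $v_j$ for some $j$. The edges from
$v_{j-1}$ to $v_j$ form the finite, non-empty \emph{layer} $j$. We write
$\mathcal G$ for the class of these graphs. A game $\Gamma$ consists of a graph
in $\mathcal G$, transit times $\tau(e)\in\N_{>0}$, and players $1,\dots,n$ with
$n\ge1$. A \emph{state} $S$ assigns an $s$--$d$ path to each player.

We number the edges of layer $j$ so that $\tau(e^j_1)\le\tau(e^j_2)\le\cdots$,
and we set $\tau(e^j_r)\coloneqq\infty$ if the layer has fewer than $r$ edges.
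Let
\[
  L_r\coloneqq\sum_{j=1}^m\tau(e^j_r),\qquad\text{so that}\qquad
  m\le L_1\le L_2\le\cdots .
\]
If $L_r$ is finite, it is the length of the path
$P^r\coloneqq(e^1_r,\dots,e^m_r)$. These paths are pairwise edge-disjoint.

\paragraph{Network Loading:}
All players arrive at $s$ at time $0$. At each integral time $t\ge0$, the players
arriving at a node other than $d$ join the queue $q_e$ of their next edge $e$,
with simultaneous arrivals ordered by index. Afterwards, each non-empty queue
$q_e$ \emph{releases} its first player. She arrives at the head of $e$ at time
$t+\tau(e)$, and we say that $e$ \emph{delivers} her at that time. We denote the
arrival time of player $i$ at $v_j$ by $a^i_j$.

Two facts are immediate. The arrival times at $v_j$ depend only on the choices in
layers $1,\dots,j$. Moreover, the release time of a player is not affected by the
players behind her in the queue.

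\paragraph{Social Objective:}
The makespan of a state is $C(S)\coloneqq\max_i a^i_m$. A state $S^*$ of minimum
makespan is called \emph{optimal}.

\paragraph{Equilibria:}
A state is a \emph{UFR equilibrium}, or \emph{equilibrium} for short, if no
player $i$ can decrease any of her arrival times $a^i_j$ by a unilateral change
of her path. Equilibria always exist~\cite[Section 2]{SSS}. The upper bounds use
the equilibrium condition only through the following lemma, which says that an
edge cannot be idle while it would be a shortcut for somebody.

\begin{lemma}\label{lem:busy}
Consider an equilibrium $S$, an edge $e$ in layer $j$, and an integer $t$. If
some player $i$ satisfies $a^i_{j-1}\le t-\tau(e)$ and $a^i_j>t$, then $e$
delivers a player at time $t$.
\end{lemma}
\begin{proof}
Suppose that $q_e$ releases nobody at time $t'\coloneqq t-\tau(e)$. Then everybody
who joins $q_e$ by time $t'$ is released before $t'$. Let $i$ replace her edge in
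layer $j$ by $e$. This changes no arrival time at $v_{j-1}$, so $i$ and the
players ahead of her join $q_e$ by time $t'$. The latter are released at the same
times as in $S$, hence before $t'$. Thus, $i$ is released by time $t'$ and
reaches $v_j$ by time $t<a^i_j$, which is impossible in an equilibrium.
\end{proof}

\paragraph{Price of Anarchy and Price of Stability:}
The values $\PoA(\Gamma)$ and $\PoS(\Gamma)$ are the maximum and the minimum of
$C(S)/C(S^*)$ over all equilibria $S$ of $\Gamma$. Their suprema over all games
on linear multigraphs are $\PoA(\mathcal G)$ and $\PoS(\mathcal G)$. In
particular, $\PoS(\mathcal G)\le\PoA(\mathcal G)$.

\paragraph{Bounding an Optimal State $S^*$:}
All we need to know about the optimum is that only a limited number of players
can finish within a given time.

\begin{proposition}\label{prop:cut}
Let $T$ be the makespan of any state, and let $k$ be the largest index with
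$L_k\le T$. Then
\[
  n\le\sum_{r=1}^k(T+1-L_r).
\]
\end{proposition}
\begin{proof}
The index $k$ exists because every $s$--$d$ path has length at least $L_1$. Since
$L_k<T+1\le L_{k+1}$, there are integers $\sigma_1,\dots,\sigma_m$ with
$\tau(e^j_k)\le\sigma_j\le\tau(e^j_{k+1})$ and sum $T+1$. Put
$\theta_j\coloneqq\sigma_1+\dots+\sigma_j$ and $\theta_0\coloneqq0$.

Every player $i$ has $a^i_0\ge\theta_0$ and $a^i_m<\theta_m$. Hence, there is a
layer $j$ with $a^i_{j-1}\ge\theta_{j-1}$ and $a^i_j<\theta_j$. Her edge $e^j_r$
in this layer has transit time less than $\sigma_j$, so $r\le k$. It delivers her
at one of the $\sigma_j-\tau(e^j_r)$ integral times in
$[\theta_{j-1}+\tau(e^j_r),\theta_j)$. As an edge delivers at most one player at
a time,
\[
  n\le\sum_{r=1}^k\sum_{j=1}^m\bigl(\sigma_j-\tau(e^j_r)\bigr)
   =\sum_{r=1}^k(T+1-L_r).\qedhere
\]
\end{proof}

\section{Upper Bound on the Price of Anarchy}\label{sec:poa}
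Imagine a pace car that leaves $s$ at time $t$ and drives along $P^k$ without
ever waiting. If it finishes before the last player, it overtakes somebody in
some layer. By Lemma~\ref{lem:busy}, at least $k$ players then reach the end of
this layer together with the car. The next lemma shows that this can happen for
fewer than $n/k$ starting times $t$. The layer in question may vary with $t$, and
we deal with this by taking a minimum over all nodes.

\begin{lemma}\label{lem:rate}
For every equilibrium $S$ and every $k$ with $L_k<\infty$, we have
$k\,(C(S)-L_k)<n$.
\end{lemma}
\begin{proof}
We may assume that $\Delta\coloneqq C(S)-L_k$ is positive. Put
$\theta_j\coloneqq\tau(e^1_k)+\dots+\tau(e^j_k)$ and $\theta_0\coloneqq0$. For
an integer $t$, define
\[
  A_j(t)\coloneqq\bigl|\{i: a^i_j\le\theta_j+t\}\bigr|
  \qquad\text{and}\qquad
  M(t)\coloneqq\min_{0\le j\le m}A_j(t).
\]
Let $0\le t<\Delta$. Then $M(t)\le A_m(t)<n=A_0(t)$, so the smallest $j$ attaining
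the minimum satisfies $j\ge1$ and $A_{j-1}(t)>A_j(t)$. Thus, some player $i$ has
$a^i_{j-1}\le\theta_{j-1}+t$ and $a^i_j>\theta_j+t$. The edges
$e^j_1,\dots,e^j_k$ have transit time at most $\theta_j-\theta_{j-1}$, so by
Lemma~\ref{lem:busy} each of them delivers a player at time $\theta_j+t$.
Therefore,
\[
  M(t)=A_j(t)\ge A_j(t-1)+k\ge M(t-1)+k .
\]
Applying this for $t=0,\dots,\Delta-1$ gives
$n>M(\Delta-1)\ge M(-1)+k\Delta\ge k\Delta$.
\end{proof}

\noindent The theorem of Schmand et al.\ follows at once.

\begin{theorem}[{\cite[Theorem 1]{SSS}}]\label{thm:two}
For UFR equilibria on linear multigraphs, $\PoA(\mathcal G)\le2$.
\end{theorem}
\begin{proof}
Let $S$ be an equilibrium, let $T\coloneqq C(S^*)$, and let $k$ be the largest
index with $L_k\le T$. Lemma~\ref{lem:rate} and Proposition~\ref{prop:cut} give
\[
  k\,(C(S)-T)\le k\,(C(S)-L_k)<n\le kT ,
\]
that is, $C(S)<2T$.
\end{proof}

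\noindent This proof applies Lemma~\ref{lem:rate} to a single value of $k$. To
obtain the tight constant, we apply it to all of them.

\begin{theorem}\label{thm:tight}
Every UFR equilibrium $S$ of a game on a linear multigraph satisfies
$C(S)<\frac{\eu}{\eu-1}\,C(S^*)$.
\end{theorem}
\begin{proof}
Write $C\coloneqq C(S)$ and $T\coloneqq C(S^*)$. We may assume that $C>T$. Let
$\kappa(t)$ be the number of indices $r$ with $L_r\le t$. Since $L_1\ge m$,
Proposition~\ref{prop:cut} reads
\begin{equation}\label{eq:kappa}
  n\le\sum_{t=m}^T\kappa(t).
\end{equation}
If $m=1$, apply Lemma~\ref{lem:busy} to a player who arrives at time $C$. At each
time $t\le T$, all $\kappa(t)$ edges with transit time at most $t$ deliver a
player. By~\eqref{eq:kappa}, all players arrive by time $T$, contrary to $C>T$.
Hence, $T\ge m\ge2$.

For each $t\le T$ we have $\kappa(t)(C-t)<n$. This is trivial if $\kappa(t)=0$,
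and otherwise it follows from Lemma~\ref{lem:rate} with $k=\kappa(t)$. We insert
this into~\eqref{eq:kappa} and divide by $n$. Convexity gives
$1/x\le\int_{x-1/2}^{x+1/2}dy/y$ for $x\ge1$, so
\[
  1<\sum_{t=2}^T\frac1{C-t}
   \le\int_{C-T-1/2}^{C-3/2}\frac{dy}{y}
   =\ln\frac{C-3/2}{C-T-1/2}.
\]
Rearranging yields $(\eu-1)\,C<\eu\,T+\frac{\eu-3}{2}<\eu\,T$.
\end{proof}

\section{Lower Bound on the Price of Stability}\label{sec:pos}
This section is not needed for the upper bounds. It shows that the constant in
Theorem~\ref{thm:tight} cannot be improved, even for the best equilibrium. Up to
a shift of the parameters, the instances are those of Schmand et al. Each layer
has one fast edge fewer than the previous one, and the remaining edges are so
slow that no equilibrium uses them.

\begin{theorem}[{\cite[Theorem 2]{SSS}}]\label{thm:lower}
For UFR equilibria on linear multigraphs,
$\PoS(\mathcal G)\ge\frac{\eu}{\eu-1}$.
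\end{theorem}
\begin{proof}
For $\ell\in\N_{>0}$, let $k\coloneqq\lceil\eu(\ell+1)\rceil$,
$n\coloneqq k!$, and $m\coloneqq k-\ell+1$. Layer $j$ has
$w_j\coloneqq k-j+1$ \emph{standard} edges of transit time $1$. For $j\ge2$, it
also has $j-1$ \emph{special} edges of transit time
$\tau_j\coloneqq\frac n{w_j}-\frac n{w_j+1}+2$.

Fix an equilibrium $S$. For a layer $j$, give the players the ranks
$0,\dots,n-1$ in the order of their arrival at $v_{j-1}$, with ties broken by
index, and write $w=w_j$. We claim that the player of rank $i$ takes a standard
edge and reaches $v_j$ at time $j+\lfloor i/w\rfloor$. We use induction on $j$
and then on $i$.

This player reaches $v_{j-1}$ at time $0$ if $j=1$, and at time
$j-1+\lfloor i/(w+1)\rfloor$ otherwise. In both cases, her arrival time lies
between $j-1$ and $t\coloneqq j-1+\lfloor i/w\rfloor$. Only players of lower rank
can be ahead of her in a queue. They are released from all $w$ standard edges at
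each of the times $j-1,\dots,t-1$, from fewer than $w$ of them at time $t$, and
from none later. So her best standard edge delivers her at time $t+1$. For
$j\ge2$, the time she then spends in the layer is
\[
  1+\Bigl\lfloor\frac iw\Bigr\rfloor-\Bigl\lfloor\frac i{w+1}\Bigr\rfloor
  <2+\frac iw-\frac i{w+1}\le\tau_j ,
\]
so every special edge is strictly worse. This proves the claim. Since $w_m=\ell$,
we obtain $C(S)=m-1+n/\ell\ge n/\ell$.

For $r\le k$, the path $P^r$ uses a special edge exactly in the layers with
$w_j<r$. Their transit times telescope, which gives
$L_r\le2m+n/\ell-n/\max\{r,\ell\}$. If we send at most
$x_r\coloneqq n/\max\{r,\ell\}-n/k$ players along each $P^r$, then they wait only
in the first layer, and all of them finish by time
$\max_{r\le k}(L_r+x_r)\le2m+n/\ell-n/k$. This suffices to route all players,
because the $x_r$ are non-negative integers with
\[
  \sum_{r=1}^kx_r=n\sum_{r=\ell+1}^k\frac1r\ge n\ln\frac{k+1}{\ell+1}\ge n .
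\]
Consequently, the $\PoS$ of this game is at least
\[
  \frac{n/\ell}{2m+n/\ell-n/k}=\frac1{1-\ell/k+2m\ell/k!},
\]
which tends to $\frac{\eu}{\eu-1}$ as $\ell\to\infty$.
\end{proof}

\section{Conclusion}
On linear multigraphs, the factor $2$ for UFR equilibria follows from two
counting inequalities, and so does the optimal factor.
Theorems~\ref{thm:tight} and~\ref{thm:lower} together show that
\[
  \PoS(\mathcal G)=\PoA(\mathcal G)=\frac{\eu}{\eu-1},
\]
and no single game attains this value.

The proof of Lemma~\ref{lem:rate} relies on the fact that every player visits
every node. It would be interesting to find a substitute for the minimum $M(t)$
in series-parallel or general networks. Our argument also does not cover
equilibria in which players care only about their arrival time at $d$, since
Lemma~\ref{lem:busy} uses the UFR condition at intermediate nodes.

\appendix
\section{Integral Edge Capacities}\label{app:cap}
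Schmand et al.\ extend their bounds to queues $q_e$ that release up to
$\nu_e\in\N_{>0}$ players per time step. Theorems~\ref{thm:two}
and~\ref{thm:tight} hold in this model as well. We list each edge $e$ exactly
$\nu_e$ times in the sequence $e^j_1,e^j_2,\dots$ of its layer and define $L_r$
from these lists.

The conclusion of Lemma~\ref{lem:busy} becomes that $e$ delivers $\nu_e$ players
at time $t$. Otherwise, everybody who joins $q_e$ by time $t'=t-\tau(e)$ is
released by time $t'$, and fewer than $\nu_e$ of them at time $t'$. So the
deviating player is again released by time $t'$.

In Lemma~\ref{lem:rate}, the edges among the first $k$ entries of a list have
total capacity at least $k$, so they still deliver at least $k$ players. In
Proposition~\ref{prop:cut}, an edge with $\tau(e)<\sigma_j$ has all of its
$\nu_e$ entries among the first $k$, and it delivers at most $\nu_e$ players at a
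time, so the count is unchanged. The two theorems now follow as before, with
edges counted with multiplicity.

\end{document}
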